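# Polylogarithmic Constraint Violation and Optimal Regret for Linear CMDPs with Adversarial Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for linear constrained Markov decision processes (CMDPs) with adversarial losses allow the constraint violation to grow polynomially with the number of episodes $K$. Yu, Bae and Lee (2026) bounded regret and violation by $\widetilde{\mathcal O}(K^{3/4})$, and Yu, Wei and Lee (2026) reduced both to $\widetilde{\mathcal O}(\sqrt K)$. In the setting of the first paper, we give a polynomial-time algorithm with $\widetilde{\mathcal O}(\sqrt K)$ regret and *polylogarithmic* violation, even when violations cannot cancel across episodes. It is given neither a safe policy nor the Slater margin $\gamma$. For feature dimension $d$, horizon $H$ and small $\gamma$, its regret is $\widetilde{\mathcal O}(dH^{5/2}\sqrt K/\gamma)$ and its violation is $\widetilde{\mathcal O}(d^2H^3/\gamma)$. We prove lower bounds that match both in $d,H,K$ and $\gamma$. The algorithm replaces the dual variable by offline repair steps. Its analysis shows that a heavily repaired policy is nearly cost-minimizing, which permits variance-weighted estimation although the policy follows an adversary.

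## 1 Introduction

In safe reinforcement learning, an agent must learn to act well in an unknown environment while keeping its expected cost within a budget. Linear CMDPs model this problem for large state spaces, and adversarial losses let the objective change arbitrarily between episodes.

Yu, Bae and Lee (2026) were the first to combine these two features. With full-information losses, stochastic costs under bandit feedback, and the Slater condition, they obtained $\widetilde{\mathcal O}(K^{3/4})$ regret and cumulative violation. Yu, Wei and Lee (2026) improved both bounds to $\widetilde{\mathcal O}(\sqrt{d^3H^4K}+\sqrt{dH^5K}+d^3H^4)$, without the Slater condition and also for adversarial costs. They further obtained $\widetilde{\mathcal O}(\sqrt K)$ *hard* violation, in which a safe episode cannot offset an unsafe one.

A $\sqrt K$ bound still permits the agent to exceed its budget in every episode. Stronger safety is known for tabular CMDPs with adversarial losses (Stradi et al., 2025; Zuo and Stradi, 2026), using optimization over occupancy measures. It is also known for linear CMDPs with a fixed objective and a given safe policy (Kitamura et al., 2025). Neither line of work covers the setting above, which raises the following question:

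> *How small can the violation be in an adversarial linear CMDP, and how much regret does the smallest violation cost?*

**Main Contributions.** We answer this question under the assumptions of Yu, Bae and Lee (2026). Below, "poly" denotes a polynomial in $d$, $H$ and $\log|\mathcal A|$.

- Algorithm 1 has hard violation $\widetilde{\mathcal O}(d^2H^3/\gamma+\mathrm{poly})$ and regret $\widetilde{\mathcal O}\big((H/\gamma+\mathrm{poly})\,d\sqrt{H^3K}+\mathrm{poly}/\gamma\big)$. After polylogarithmically many episodes, every policy it plays is feasible and its cumulative violation is exactly zero (Theorem 1). To our knowledge, this is the first violation bound below $\sqrt K$ in this setting.
- Every algorithm has hard violation $\Omega(d^2H^3/\gamma)$. Every algorithm with cumulative violation $o(d\sqrt{H^3K})$ has regret $\Omega(dH^{5/2}\sqrt K/\gamma)$ (Theorem 2). Thus the factor $1/\gamma$, which is absent from the regret of Yu, Wei and Lee (2026), is unavoidable once their violation rate is improved. For small margins, both of our bounds are optimal in all four parameters.
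- The polynomials in Theorem 1 have high degree. A simpler variant has hard violation $\widetilde{\mathcal O}(d^3H^4(1+1/\gamma))$ and regret $H/\gamma$ times the bound of Yu, Wei and Lee (2026), with no further terms (Theorem 3).

Appendix A discusses related work and the origin of the techniques we use.

## 2 Problem Setting

**Finite-Horizon Adversarial CMDP.** The state space $\mathcal S$ and the action space $\mathcal A$ are finite, and each episode has $H$ steps starting from $s_1$. Before episode $k$, an adversary who may use the whole past chooses losses $f_h^k:\mathcal S\times\mathcal A\to[0,1]$. Without seeing them, the agent picks a Markov policy $\pi^k$, which generates a trajectory $(s_h^k,a_h^k)_h$ under unknown kernels $\mathbb P_h$. The agent observes $f^k$ and costs $c_h^k\in[0,1]$. Given the earlier episodes and $(s_h^k,a_h^k)$, the cost $c_h^k$ has mean $g_h(s_h^k,a_h^k)$.

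Let $V_{\ell,h}^\pi$ and $Q_{\ell,h}^\pi$ be the value functions of $\pi$ for per-step functions $\ell$, and write $V_\ell^\pi=V_{\ell,1}^\pi(s_1)$. A policy is feasible if $V_g^\pi\le b$, where $b\in[0,H]$ is known. Let $\pi^*$ minimize $\sum_kV_{f^k}^\pi$ over feasible policies, and define

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_{f^k}^{\pi^k}-V_{f^k}^{\pi^*}\big),\qquad \mathrm{Violation}(K)=\Big[\sum_{k=1}^K\big(V_g^{\pi^k}-b\big)\Big]_+,$$

$$\mathrm{HardViolation}(K)=\sum_{k=1}^K\big[V_g^{\pi^k}-b\big]_+\ \ge\ \mathrm{Violation}(K).$$

**Linear CMDP.** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ such that

$$\mathbb P_h(s'|s,a)=\phi(s,a)^\top\psi_h(s'),\qquad f_h^k=\phi^\top\theta_{f,h}^k,\qquad g_h=\phi^\top\theta_{g,h}.$$

The vectors $\theta_{f,h}^k$, $\theta_{g,h}$ and $\sum_{s'}|\psi_h(s')|$ (entrywise absolute value) have Euclidean norm at most $\sqrt d$. Observing $f^k$ means observing the vectors $\theta^k_{f,h}$.

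Let $\pi^\circ$ minimize the expected cost from every state, and let $V_h^\circ,Q_h^\circ$ be its cost value functions.

**Assumption 1 (Slater Condition).** The margin $\gamma:=b-V_1^\circ(s_1)$ is positive.

Every Slater constant is at most $\gamma$, so our upper bounds hold with any Slater constant in its place. The agent knows neither $\gamma$ nor a feasible policy.

We write $\mathbb P_hV(s,a)$ and $\mathbb V_hV(s,a)$ for the mean and variance of $V(s')$ under $\mathbb P_h(\cdot|s,a)$. We also write $\phi_h^k=\phi(s_h^k,a_h^k)$, and $[\cdot]_I$ for projection onto an interval $I$.

## 3 Challenges and Novel Techniques

**Novelty 1: Repair Steps for Adversarial Losses.** A dual variable reacts to violations after they occur. We instead compute an upper bound on the cost of the current policy before playing it. While this bound is too large, we take small mirror descent steps on the cost, using stored data only. Repair steps and loss steps enter one telescoping sum, which bounds both the regret and the number of repairs. The policy remains a plain softmax, so the covering problem caused by policy mixing does not arise.

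**Novelty 2: Repaired Policies Are Easy to Evaluate.** Optimal rates in linear MDPs rely on value estimates converging to one fixed function, whose variance supplies the regression weights. Under adversarial losses the policy need not converge. We show, however, that once repair steps carry enough weight, the *cost* value of the policy is close to $V^\circ$, whatever the adversary does. Weights that are computed once for $V^\circ$ then give a confidence radius of $\widetilde{\mathcal O}(\sqrt d)$.

**Novelty 3: Two-Level Pessimism.** A lightly repaired policy can be far from $\pi^\circ$, and it needs a much larger confidence radius $P$. We use this radius only while the repair weight is below roughly a $1/P$ fraction of the loss weight. The extra pessimism is then absorbed by the optimism already present in the loss steps, and $P$ does not multiply the leading term $\sqrt K/\gamma$.

## 4 Algorithm

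Let $C_0$ be a large absolute constant and let $\delta\in(0,1)$. We set

$$L=\log(3|\mathcal A|),\qquad \iota=\log\frac{8dHKL}{\delta},\qquad P=C_0dHL\iota,\qquad \beta=24\sqrt{d\iota},$$

$$J=\frac{\sqrt K}{H},\quad \eta=\frac{LP^4}{J},\quad \epsilon=\frac1{PK},\quad \alpha=\frac{\epsilon}{41\eta H^3},\quad \mathcal W(n)=8\beta\sqrt{dH^3n\iota}+P^{14}.$$

**Calibration.** Let $\Gamma_h^k=I+\sum_{\tau<k}\phi_h^\tau\phi_h^{\tau\top}$ and $u_h^k=P\|\phi\|_{(\Gamma_h^k)^{-1}}$. Define

$$\widehat{\mathbb P}_h^kV=\phi^\top(\Gamma_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau V(s_{h+1}^\tau),$$

and define $\widehat g_h^k$ in the same way with targets $c_h^\tau$. Starting from $D_{H+1}^k=0$, compute the uncertainty envelope

$$D_h^k(s,a)=\big[\widehat{\mathbb P}_h^kD_{h+1}^k(s,a)+2u_h^k(s,a)\big]_{[0,1]},\qquad D_h^k(s)=\max_aD_h^k(s,a).$$

Phase I plays the maximizing policy as long as $D_1^k(s_1)>P^{-10}$. Let $n_1$ be its length, and omit the superscript when $k=n_1+1$. With $\widetilde V_{H+1}=0$, we then set

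$$\widetilde V_h(s)=\min_a\big[\widehat g_h+\widehat{\mathbb P}_h\widetilde V_{h+1}\big]_{[0,H]}(s,a),\qquad \widetilde{\mathbb V}_h=\big[\widehat{\mathbb P}_h\widetilde V_{h+1}^2\big]_{[0,H^2]}-\big[\widehat{\mathbb P}_h\widetilde V_{h+1}\big]_{[0,H]}^2,$$

$$\sigma_h^2(s,a)=1+[\widetilde{\mathbb V}_h(s,a)]_++P^{10}D_h(s,a).$$

**Epochs.** Put $\sigma_h^\tau=P$ for $\tau\le n_1$ and $\sigma_h^\tau=\sigma_h(s_h^\tau,a_h^\tau)$ afterwards. Let

$$\Lambda_h^k=P^{-2}I+\sum_{\tau<k}(\sigma_h^\tau)^{-2}\phi_h^\tau\phi_h^{\tau\top}.$$

Write $k_e$ for the first episode of the current epoch, and $\Lambda_h=\Lambda_h^{k_e}$. A new epoch begins at the start of Phases II and III below, and at any other episode $k>n_1$ with $\det\Lambda_h^k>2\det\Lambda_h$ for some $h$. Each epoch fixes

$$x_h=\|\phi\|_{\Lambda_h^{-1}},\qquad \rho_h=[2-Px_h]_{[0,1]}.$$

The gate $\rho_h$ is a piecewise linear version of the feature contraction of Cassel and Rosenberg (2024).

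**Evaluations.** An evaluation takes a signal $\ell\in\{g,\kappa f^k\}$, a sign $\omega\in\{-1,+1\}$ and a radius $\beta'\in\{\beta,P\}$. The scale $\kappa\in(0,1]$ is set by the algorithm. Starting from $V_{H+1}=0$, for $h=H,\dots,1$ the evaluation computes

$$w_h=\begin{cases}\Lambda_h^{-1}\sum_{\tau<k_e}(\sigma_h^\tau)^{-2}\phi_h^\tau\big(c_h^\tau+V_{h+1}(s_{h+1}^\tau)\big),&\ell=g,\\[2pt] \kappa\theta_{f,h}^k+\Lambda_h^{-1}\sum_{\tau<k_e}(\sigma_h^\tau)^{-2}\phi_h^\tau V_{h+1}(s_{h+1}^\tau),&\ell=\kappa f^k,\end{cases}$$

$$Q_h=\rho_h\big(\phi^\top w_h+2\omega\beta'x_h\big)+2\omega H(1-\rho_h).$$

A *greedy* evaluation sets $V_h(s)=\min_aQ_h(s,a)$. A *soft* evaluation of a policy $\widehat\pi$ with weight $\lambda>0$ sets

$$V_h(s)=-\frac1{\eta\lambda}\log\sum_a\widehat\pi_h(a|s)e^{-\eta\lambda Q_h(s,a)}.$$

The corresponding *update* multiplies $\widehat\pi_h(a|s)$ by $e^{-\eta\lambda(Q_h(s,a)-V_h(s))}$ for every $h$. The *value* of an evaluation is $V_1(s_1)$.

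---

**Algorithm 1: Policy Optimization with Calibrated Repair** (stopped after $K$ episodes)

**Phase I.** Run the calibration.

**Phase II.** At the start of each episode:

1. Run the greedy evaluations $(g,-1,\beta)$ and $(g,+1,\beta)$. Call their values $\underline V,\overline V$ and their greedy policies $\pi^-,\pi^+$.
2. If $\overline V<b$ and $\overline V-\underline V\le(b-\overline V)/36$, go to line 3. Otherwise play $\pi^-$ and return to line 1.
3. Let $n_2$ be the number of episodes played in line 2. Set $\widehat\gamma=b-\overline V$ and $\kappa=\min\{\widehat\gamma/(12H),P^{-4}\}$. Play the current $\pi^+$ for $n_3=\lceil(Hn_1+3\mathcal W(n_2))/\widehat\gamma\rceil$ episodes, and enter Phase III.

**Phase III.** In each episode $k$:

4. If an epoch begins, set $\widehat\pi$ to the uniform policy, $N\leftarrow0$ and $j\leftarrow0$.
5. Let $\beta'=P$ if $N<(j+J)/P$, and $\beta'=\beta$ otherwise. Run the soft evaluation $(g,+1,\beta')$ with weight $\alpha$.
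6. *(Repair step.)* If its value exceeds $b-\epsilon$ and $N<PK^2$, apply its update, set $N\leftarrow N+\alpha$, and return to line 5.
7. Play $\pi^k=\widehat\pi$ and observe $f^k$.
8. *(Loss step.)* Run the soft evaluation $(\kappa f^k,-1,\beta)$ with weight $1$, and call its value $\widehat V^k$. Apply its update and set $j\leftarrow j+1$.

---

Each $Q_h$ is linear in $(\rho_h\phi,\rho_hx_h,1-\rho_h)\in\mathbb R^{d+2}$, so $\widehat\pi_h$ is stored as one vector. Values are needed only at observed states, and each epoch has at most $PK^2/\alpha+1$ repair steps. The number of arithmetic operations is therefore polynomial in $d,H,|\mathcal A|,K,\log(1/\delta)$ and does not depend on $|\mathcal S|$.

### 4.1 Comparison with Dual Updates

The ratio $N/(\kappa j)$ plays the role of an average Lagrange multiplier. Yu, Bae and Lee (2026) control their multiplier by policy mixing and a regularized update, and Yu, Wei and Lee (2026) use an exponential Lyapunov function. In both cases it moves once per episode. Here $N$ can increase by any required amount before the next episode, which allows each policy to be certified before it is played.

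### 4.2 Main Result

**Theorem 1.** *Let Assumption 1 hold. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Regret}(K)=\mathcal O\Big(\Big(\frac H\gamma+P^4\Big)\iota\, d\sqrt{H^3K}+\frac{HP^{25}}\gamma\Big),\qquad \mathrm{HardViolation}(K)=\mathcal O\Big(\frac{\iota^2d^2H^3}{\gamma}+P^{25}\Big).$$

*On the same event, for some $K_0=\mathcal O(\iota^2d^2H^3/\gamma^2+P^{25}/\gamma)$, every $\pi^k$ with $k>K_0$ is feasible, and $\mathrm{Violation}(K)=0$ if $K\ge K_0$.*

We have not optimized the exponents of $P$. If $\gamma\le(dHL)^{-25}$, then for every $K$ and up to powers of $\iota$,

$$\mathrm{Regret}(K)=\widetilde{\mathcal O}\big(dH^{5/2}\sqrt K/\gamma\big),\qquad \mathrm{HardViolation}(K)=\widetilde{\mathcal O}\big(d^2H^3/\gamma\big).\tag{1}$$

Indeed, the additive regret term is dominated when $K\ge\gamma^{-2}$, and otherwise $\mathrm{Regret}(K)\le HK\le H\sqrt K/\gamma$. The next theorem matches (1).

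**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $d\ge7$, $H\ge3$, $0<\gamma\le H/256$ and $K\ge d^2H^3/\gamma^2$. For every algorithm, even one that knows $\gamma$, each of the following holds on some linear CMDP with margin $\gamma$, fixed losses and $2^{d-5}$ actions:*

*(a) $\mathbb E[\mathrm{HardViolation}(K)]\ge c\,d^2H^3/\gamma$.*

*(b) $\mathbb E\big[\mathrm{Violation}(K)+\frac\gamma H\mathrm{Regret}(K)\big]\ge c\,d\sqrt{H^3K}$.*

On these instances $L=\mathcal O(d)$, so $\iota$ remains logarithmic. As usual for linear MDPs, optimality in $d$ refers to the worst case over action sets.

Omitting the calibration loses factors of $d$ and $H$ in the leading terms, but removes the large polynomials.

**Theorem 3.** *Let Assumption 1 hold. With probability at least $1-\delta$, the variant of Algorithm 1 in Appendix E satisfies, up to powers of $\iota$ and $L$,*

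$$\mathrm{Regret}(K)=\widetilde{\mathcal O}\Big(\frac H\gamma\big(\sqrt{d^3H^4K}+\sqrt{dH^5K}+d^3H^4\big)\Big),\qquad \mathrm{HardViolation}(K)=\widetilde{\mathcal O}\Big(\frac{d^3H^4}\gamma+d^3H^4\Big).$$

## 5 Analysis

This section states the steps of the proof of Theorem 1, and the appendix proves them. If $\gamma<1/K$, both metrics are at most $HK\le H/\gamma$ and $K<K_0$, so there is nothing to prove. We assume $\gamma\ge1/K$ from now on. The symbol $\mathbb E_\pi$ denotes expectation over a fresh trajectory of $\pi$, with all estimates held fixed.

**Good Event.** Appendix C defines an event $E_g$ on which the regression errors and elliptical potentials are controlled.

**Lemma 1.** $\Pr[E_g]\ge1-\delta$.

Lemmas 2–8 are statements on $E_g$.

**Lemma 2.** *We have $n_1\le P^{24}$. When Phase I ends, the following hold for all $h,s,a$ and all policies $\pi$:*

*(a) $D_h(s,a)\ge\min\{1,u_h(s,a)\}$, $\;D_h(s,a)\ge\mathbb P_hD_{h+1}(s,a)$, and $\mathbb E_\pi D_h(s_h)\le P^{-10}$.*

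*(b) $1+\max\{\mathbb V_hV_{h+1}^\circ,\,P^{10}D_h\}\le\sigma_h^2\le2P^{10}$ at $(s,a)$, and $\mathbb E_\pi\sum_h\sigma_h^2(s_h,a_h)\le5H^2$.*

**Accuracy of the Evaluations.** The next lemma is the central step. It shows that the small radius $\beta$ is valid wherever the algorithm uses it.

**Lemma 3.** *Every evaluation run by Algorithm 1 satisfies, for all $h$ and at all $(s,a)$,*

$$|Q_h|\le9H,\qquad \big|\phi^\top w_h-\ell_h-\mathbb P_hV_{h+1}\big|\le\beta'x_h.$$

Along a trajectory, let $\chi_h=\prod_{i<h}\rho_i(s_i,a_i)$. Define the *width* of a policy in the current epoch by

$$W(\pi)=\mathbb E_\pi\sum_{h=1}^H\chi_h\big(\rho_h\beta x_h+(1-\rho_h)H\big).$$

For an evaluation, also define $A(\pi)=\mathbb E_\pi\sum_h\chi_h\big(V_h(s_h)-Q_h(s_h,a_h)\big)$.

**Lemma 4.** *For every evaluation and every policy $\pi$,*

$$V_1(s_1)-V_\ell^\pi=A(\pi)+\omega X(\pi),\qquad\text{where}\quad W(\pi)\le X(\pi)\le3(\beta'/\beta)W(\pi).$$

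*In a greedy evaluation $A(\pi)\le0$, with equality for the greedy policy. In line 5, $A(\widehat\pi)\ge-\epsilon$. In line 8, $A(\pi^k)\ge-1/\sqrt K$.*

**Lemma 5.** *There are at most $3dH\iota$ epochs. Over any $n$ episodes after Phase I, the widths $W(\pi^k)$ sum to at most $\mathcal W(n)$. Every policy has $W(\pi)\le3H$, and its width in any later epoch is at most three times its current width.*

**Margin Estimation.** Phase II estimates $\gamma$ and also makes the width of $\pi^\circ$ small.

**Lemma 6.** *We have $n_2\le222\,\mathcal W(n_2)/\gamma$, and the hard violation in line 2 is at most $3\mathcal W(n_2)$. If line 3 is reached, then $\frac{36}{37}\gamma\le\widehat\gamma\le\gamma$ and $V_g^{\pi^+}\le b-\widehat\gamma$. Moreover, $W(\pi^\circ)\le\gamma/12$ in every epoch of Phase III.*

**Safety and Regret.** The following inequality takes the place of a drift analysis. Let $Z=2\sqrt K+2H$.

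**Lemma 7.** *At any moment in an epoch of Phase III, every policy $\pi$ satisfies*

$$\sum_k\big(\widehat V^k-\kappa V_{f^k}^\pi\big)+\frac j2W(\pi)+N\big(b-\epsilon-V_g^\pi-3W(\pi)\big)\le Z,$$

*where the sum runs over the $j$ loss steps taken so far in the epoch.*

Taking $\pi=\pi^\circ$ bounds $N$. Combining the choices $\pi^\circ$ and $\pi^*$ eliminates $N$ and bounds the regret.

**Lemma 8.** *Every policy played in Phase III is feasible, and the regret of this phase is at most*

$$\kappa^{-1}\big(3dH\iota Z+3\mathcal W(K)+\sqrt K+1\big).$$

## 6 Conclusion

Under the Slater condition, adversarial linear CMDPs can be learned in polynomial time with $\widetilde{\mathcal O}(\sqrt K)$ regret and polylogarithmic hard violation. For small margins, the rates $dH^{5/2}\sqrt K/\gamma$ and $d^2H^3/\gamma$ are optimal up to logarithmic factors. We do not determine the optimal dependence on $d$ and $H$ for large margins. Reducing the lower-order terms and the running time also remains open.

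## A Related Work

**Safe Learning in CMDPs.** Offsetting pessimistic costs by extra optimism in the objective, and comparing with a mixture of an optimal and a safe policy, goes back to Pacchiano et al. (2021) and Liu et al. (2021). Kitamura et al. (2025) carried this idea to linear CMDPs with a fixed reward and a known safe policy, obtaining regret $\widetilde{\mathcal O}(\sqrt{d^5H^8K}/\gamma)$. Z. Zhou (2026) gives $\widetilde{\mathcal O}(\sqrt K)$ strong regret and violation in linear CMDPs without strict feasibility.

For tabular adversarial CMDPs, Stradi et al. (2025) obtain constant violation by first learning a safe policy, and prove an $\Omega(\sqrt K/\gamma)$ regret lower bound for algorithms with $o(\sqrt K)$ violation. Zuo and Stradi (2026) estimate the margin by comparing optimistic and pessimistic values. Phase II follows the approach of these two papers.

**Linear MDPs.** We take epochs and feature contraction from Cassel and Rosenberg (2024). Phase I adapts the reward-free exploration of Wang et al. (2020), and Sherman et al. (2024) also precede policy optimization by such a phase. Variance-weighted regression, and splitting a target into a fixed function and a small remainder, are used by Zhou et al. (2021), He et al. (2023) and Agarwal et al. (2023). Lemma 10 is a simple relative of the Bernstein inequality of Zhou and Gu (2022).

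**Policy Updates.** Switching between objective steps and constraint steps is due to Polyak (1967). It was used for CMDPs by Xu et al. (2021), and Hutchinson and Alizadeh (2025) use feasibility steps in online convex optimization. Soft evaluations come from entropy-regularized dynamic programming (see Neu et al., 2017). Li and Tsuchiya (2026) use regularized $Q$-functions in adversarial MDPs.

## B Function Classes and Covering Number

For $M\in\mathbb R^{d\times d}$, put $x=\|M\phi\|_2$, $\rho=[2-Px]_{[0,1]}$ and $\varphi_M=(\rho\phi,\rho x,1-\rho)$. Let

$$F_{M,\Theta}(s)=-\log\sum_a\exp\big(-\varphi_M(s,a)^\top\Theta\big).$$

Let $\mathcal V$ consist of the functions of sup norm at most $9H$ that have one of the forms

$$\max_a\big[\phi^\top w+\|M\phi\|_2\big]_{[0,1]},\qquad \min_a[\phi^\top w]_{[0,H]},\qquad \frac1H\Big(\min_a[\phi^\top w]_{[0,H]}\Big)^2,$$

$$\min_a\varphi_M^\top\Theta,\qquad \frac{F_{M,\Theta'}-F_{M,\Theta}}{\eta\lambda}\quad(\lambda\in\{1,\alpha\}),$$

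where each parameter has Euclidean or Frobenius norm at most $(PK)^{10}$. This class is deterministic. It contains $0$, all $D_h^k$, and $\widetilde V_h$ and $\widetilde V_h^2/H$.

The map $\varphi_M$ has norm at most $2$ and is $\mathcal O(P)$-Lipschitz in $M$. Maxima, minima, projections and log-sum-exp are $1$-Lipschitz in the sup norm, and $1/(\eta\lambda)\le(PK)^{\mathcal O(1)}$. Each form is therefore $(PK)^{\mathcal O(1)}$-Lipschitz in $\mathcal O(d^2)$ parameters. Hence $\mathcal V$ has a sup-norm $\frac1{2K}$-cover of size $\mathcal N$ with $\log\mathcal N=\mathcal O(d^2\log(PK))$.

Define

$$B=2d\iota+d\log(7K)+\log(15H\mathcal N/\delta)=\mathcal O\big(d^2(\iota+\log C_0)\big).$$

We fix $C_0\ge1000$ large enough that

$$P\ge1000H\sqrt B.\tag{2}$$

Numerical comparisons below use (2) and $P\ge1000dHL\iota$.

## C Good Event

**Unweighted data.** Let $E_1$ be the event that, for all $k\le K+1$, all $h$ and all $V\in\mathcal V$,

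$$\Big\|\sum_{\tau<k}\phi_h^\tau V(s_{h+1}^\tau)-\Gamma_h^k\psi_hV\Big\|_{(\Gamma_h^k)^{-1}}\le\frac{P\max\{1,\|V\|_\infty\}}{100H},\qquad \Big\|\sum_{\tau<k}\phi_h^\tau c_h^\tau-\Gamma_h^k\theta_{g,h}\Big\|_{(\Gamma_h^k)^{-1}}\le\frac P{100H},\tag{3}$$

and that

$$\sum_k\mathbb E_{\pi^k}\sum_h\|\phi\|^2_{(\Gamma_h^k)^{-1}}\le6dH\iota.\tag{4}$$

Here $\psi_hV=\sum_{s'}\psi_h(s')V(s')$, which has norm at most $\sqrt d\|V\|_\infty$.

For (3), apply Lemma 9(a) to the cost noise and to every element of the cover, with total failure probability $\delta/5$. Write $R=\max\{1,\|V\|_\infty\}$. The noise of the nearest cover element contributes at most $2R\sqrt{2B}$, the discretization at most $2$, and the regularizer at most $R\sqrt d$. The sum is at most $6R\sqrt B\le RP/(100H)$. The cost term is bounded in the same way. Lemma 11 gives (4) with failure probability $\delta/5$. Thus $\Pr[E_1]\ge1-2\delta/5$.

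**Proof of Lemma 2.** By (3), $|(\widehat{\mathbb P}_h^k-\mathbb P_h)D_{h+1}^k|\le u_h^k$. At every $(s,a)$, therefore,

$$\min\{1,\mathbb P_hD_{h+1}^k+u_h^k\}\le D_h^k\le\mathbb P_hD_{h+1}^k+3u_h^k.$$

Unrolling the upper bound along $\pi^k$, and then using Cauchy–Schwarz and (4), gives

$$n_1P^{-10}\le3\sum_{k\le n_1}\mathbb E_{\pi^k}\sum_hu_h^k\le3P\sqrt{6dH^2\iota\, n_1}\le P^2\sqrt{n_1}.$$

So $n_1\le P^{24}$. The lower bound gives the first two claims of (a). It follows that $D_h(s_h)$ is a supermartingale under every policy, which gives the third.

We record a consequence of (a), proved by backward induction. Let $a_0,a_1\ge0$ and $Y_{H+1}=0$. Then

$$Y_i(s)\le a_0+a_1D_i(s)+\max_a\mathbb P_iY_{i+1}(s,a)\ \ \forall s,\ \forall i\ge h\quad\Longrightarrow\quad Y_h\le(H+1-h)(a_0+a_1D_h).\tag{5}$$

By (3), $\widehat g_h+\widehat{\mathbb P}_h\widetilde V_{h+1}$ is within $u_h$ of $g_h+\mathbb P_h\widetilde V_{h+1}$. Since $Q_h^\circ\in[0,H]$ and $\min\{H,u_h\}\le HD_h$, implication (5) gives $|\widetilde V_h-V_h^\circ|\le H^2D_h$.

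Similarly, the projected second and first moments in $\widetilde{\mathbb V}_h$ have errors at most $H^2D_h(s,a)$ and $HD_h(s,a)$. Hence

$$\big|\widetilde{\mathbb V}_h-\mathbb V_hV_{h+1}^\circ\big|\le3H^2D_h+4H\,\mathbb P_h|\widetilde V_{h+1}-V_{h+1}^\circ|\le7H^3D_h.$$

This proves the lower bound in (b), and also $\sigma_h^2\le1+\mathbb V_hV_{h+1}^\circ+2P^{10}D_h$. The bound $\sigma_h^2\le2P^{10}$ is immediate from the definition.

Every action satisfies $V_h^\circ(s)\le1+\mathbb P_hV_{h+1}^\circ(s,a)$. Shifting the index in the sum of second moments therefore gives, for every $\pi$,

$$\mathbb E_\pi\sum_h\mathbb V_hV_{h+1}^\circ\le\mathbb E_\pi\sum_h\Big(V_h^\circ(s_h)^2-(\mathbb P_hV_{h+1}^\circ)^2\Big)\le2H^2.$$

Thus $\mathbb E_\pi\sum_h\sigma_h^2\le H+2H^2+2H\le5H^2$. ∎

**Weighted data.** Call a function $U$ on $\mathcal S$ *$h$-small* if

$$|U(s)|\le\min\{10H,\ 2/P+P^5D_h(s)\}\quad\text{for all }s.$$

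For centered noises $\xi_\tau$, let

$$S_h^k(\xi)=\Big\|\sum_{n_1<\tau<k}(\sigma_h^\tau)^{-2}\phi_h^\tau\xi_\tau\Big\|_{(\Lambda_h^k)^{-1}}.$$

Write $S_h^k[U]$ for this quantity when $\xi_\tau=U(s_{h+1}^\tau)-\mathbb P_hU(s_h^\tau,a_h^\tau)$. Let $\xi_\tau^\circ=c_h^\tau+V_{h+1}^\circ(s_{h+1}^\tau)-Q_h^\circ(s_h^\tau,a_h^\tau)$.

Let $E_2$ be the event that, for all $k>n_1$ and all $h$:

1. $S_h^k(\xi^\circ)\le14\sqrt{d\iota}$;
2. $S_h^k[U]\le70H\sqrt B+2$ for all $U\in\mathcal V-V_{h+1}^\circ$;
3. $S_h^k[U]\le9$ for all $(h+1)$-small $U\in\mathcal V\cup(\mathcal V-V_{h+1}^\circ)$;

and that

$$\sum_{k>n_1}\mathbb E_{\pi^k}\sum_h\|\phi/\sigma_h\|^2_{(\Lambda_h^k)^{-1}}\le6dH\iota.\tag{6}$$

If Phase I does not end, $E_2$ holds vacuously. We set $E_g=E_1\cap E_2$.

**Proof of Lemma 1.** Condition on any history of Phase I for which Lemma 2(a,b) holds, as it does on $E_1$. The functions $D_h$ and $\sigma_h$ are then fixed. Let $\Lambda^0=P^{-2}\Gamma_h$ and $z=\phi/\sigma_h$. Since $u_h\le P$, Lemma 2(a) gives $\|\phi\|_{(\Lambda^0)^{-1}}=u_h\le PD_h$. By Lemma 2(b),

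$$\|z\|_{(\Lambda^0)^{-1}}\le1,\qquad \|z\|_{(\Lambda^0)^{-1}}/\sigma_h\le P^{-9}.\tag{7}$$

We apply Lemma 10 to the vectors $z$ and the noises $\xi_\tau/\sigma_h^\tau$. In all three items $|\xi_\tau|\le20H$, and $20HP^{-9}\le1/B$. The range condition of that lemma therefore holds whenever $v\ge1/\sqrt B$ and $B'\le B$.

For item 1, the variance of $\xi^\circ$ is at most $2(1+\mathbb V_hV_{h+1}^\circ)\le2\sigma_h^2$. Take $v=\sqrt2$ and $B'=2d\iota$. The failure probability over all $h$ is at most $\delta/5$.

For item 2, take $v=10H$ and $B'=B$. For item 3, an $(h+1)$-small function satisfies

$$\mathbb P_hU^2\le8P^{-2}+20HP^5\,\mathbb P_hD_{h+1}\le8P^{-2}+P^6D_h\le8\sigma_h^2/P^2\le\sigma_h^2/B.$$

So we may take $v=1/\sqrt B$ and $B'=B$.

The families in items 2 and 3 have $1/K$-nets consisting of their own members, of sizes at most $\mathcal N$ and $2\mathcal N$. A union bound over these nets and over $h$ fails with probability at most $\delta/5$. Passing from a net to its family adds at most $2$.

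Finally, Lemma 11 and (7) give (6) with failure probability $\delta/5$. Together with $E_1$, the total is at most $\delta$. ∎

## D Detailed Proofs for the Analysis

We use two facts about soft evaluations. First, Jensen's inequality and Hoeffding's lemma give

$$0\le\langle\widehat\pi_h(\cdot|s),Q_h(s,\cdot)\rangle-V_h(s)\le\frac{\eta\lambda}2\max_aQ_h(s,a)^2.\tag{8}$$

If $\lambda=\alpha$ and $|Q_h|\le9H$, the right side is at most $\epsilon/H$.

Second, let $(Q^t,V^t,\lambda_t)$ range over the updates made so far in the epoch. Then

$$\widehat\pi_h(a|s)=\frac1{|\mathcal A|}\exp\Big(\eta\sum_t\lambda_t\big(V_h^t(s)-Q_h^t(s,a)\big)\Big).\tag{9}$$

**Proof of Lemma 3.** We use induction over the evaluations in the order they are run, and backward induction on $h$ within each. Along with the stated error bound, we prove three claims:

- $|Q_h|\le2H+7(H+1-h)$.
- $V_h\in\mathcal V$.
- If $\beta'=\beta$, then $V_h-V_h^\circ$ is $h$-small when $\ell=g$, and $V_h$ is $h$-small when $\ell=\kappa f^k$.

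The claims about $V_{H+1}=0$ are trivial.

*Step 1: regression error.* Let $w^\star=\theta_{g,h}+\psi_hV_{h+1}$ or $w^\star=\kappa\theta_{f,h}^k+\psi_hV_{h+1}$, according to the signal. Split $\Lambda_h(w_h-w^\star)$ into the contribution of the regularizer and Phase I, and that of later episodes. Since $\Lambda_h\succeq P^{-2}\Gamma_h$, (3) bounds the $\Lambda_h^{-1}$-norm of the first part by $(9H+1)/(100H)\le1$.

If $\ell=g$, the noise in the second part is $\xi^\circ$ plus the noise of $V_{h+1}-V_{h+1}^\circ$. If $\ell=\kappa f^k$, it is the noise of $V_{h+1}$, and $\beta'=\beta$. The induction hypothesis and $E_2$ give

$$\|w_h-w^\star\|_{\Lambda_h}\le\begin{cases}1+14\sqrt{d\iota}+9\le\beta,&\beta'=\beta,\\ 1+14\sqrt{d\iota}+70H\sqrt B+2\le P,&\beta'=P.\end{cases}$$

Cauchy–Schwarz gives the stated error bound.

*Step 2: range and membership.* Where $\rho_h>0$ we have $\beta'x_h\le2$. There,

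$$|\phi^\top w_h+2\omega\beta'x_h|\le1+\|V_{h+1}\|_\infty+6.$$

This proves the bound on $Q_h$. The same bound holds for $V_h(s)$, which lies between the minimum and the maximum of $Q_h(s,\cdot)$.

With $M=\Lambda_h^{-1/2}$ we have $\|M\|_F\le P\sqrt d$ and $Q_h=\varphi_M^\top(w_h,2\omega\beta',2\omega H)$. This coefficient vector has norm at most $2P^3K$. The weights in an epoch, including the current one, total at most $2PK^2$, and $\eta\le P^5$. Thus the softmax parameters before and after the update have norm at most $(PK)^{10}$, and $V_h\in\mathcal V$.

We also bound the Bellman residual. It is at most $3Px_h$ where $Px_h\le1$, and at most $12H$ elsewhere. Since $x_h\le u_h$, Lemma 2(a) yields

$$|Q_h-\ell_h-\mathbb P_hV_{h+1}|\le12H\min\{1,Px_h\}\le12HPD_h.\tag{10}$$

*Step 3: greedy evaluations and loss steps.* For a greedy evaluation, (10) and (5) give $|V_h-V_h^\circ|\le12H^2PD_h$. For a loss step they give

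$$|V_h(s)|\le\max_a|Q_h(s,a)|\le H\kappa+12H^2PD_h(s).\tag{11}$$

In both cases the required function is $h$-small.

*Step 4: line 5 with radius $\beta$.* Here $N\ge(j+J)/P$. Since $L/\eta=P^{-4}J$ and $\kappa\le P^{-4}$,

$$\frac jN\le P,\qquad \frac{\kappa j+L/\eta}N\le P^{-3}.$$

Let $\bar Q=N^{-1}\sum_t\lambda_tQ^t$ and $\bar V=N^{-1}\sum_t\lambda_tV^t$, summed over the earlier updates of the epoch. In (9) we have $\widehat\pi\le1$, and the relative entropy of $\widehat\pi$ to the uniform policy is nonnegative. Hence, at every step $i$ and every state,

$$\min_a\bar Q_i\le\langle\widehat\pi_i,\bar Q_i\rangle\le\bar V_i\le\min_a\bar Q_i+\frac L{\eta N}.\tag{12}$$

By induction, (10) holds at all steps for all earlier updates. Their repair steps have total weight $N$ and their loss steps have total weight $j$. Summing gives

$$|\bar Q_i-g_i-\mathbb P_i\bar V_{i+1}|\le\frac{\kappa j}N+\Big(1+\frac jN\Big)12HPD_i\le\frac{\kappa j}N+24HP^2D_i.$$

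Put $Y_i(s)=\max_a|\bar Q_i-Q_i^\circ|(s,a)+L/(\eta N)$ for $i\le H$. By (12), $|\bar V_i-V_i^\circ|\le Y_i$. So (5) applies and gives

$$Y_i\le H\big(P^{-3}+24HP^2D_i\big).$$

Using (12) again, $\langle\widehat\pi_i,Q_i^\circ\rangle\le\bar V_i+Y_i\le V_i^\circ+2Y_i$. Thus the current policy is nearly cost-minimizing:

$$0\le\langle\widehat\pi_i,Q_i^\circ\rangle-V_i^\circ\le2Y_i.$$

For the current evaluation, (8) and (10) now give, for all $i\ge h$,

$$|V_i-V_i^\circ|\le\frac\epsilon H+2Y_i+12HPD_i+\max_a\mathbb P_i|V_{i+1}-V_{i+1}^\circ|.$$

A last use of (5) shows

$$|V_h-V_h^\circ|\le\epsilon+2H^2P^{-3}+60H^3P^2D_h\le2/P+P^5D_h.$$

Since also $|V_h-V_h^\circ|\le10H$, this function is $h$-small. ∎

**Proof of Lemma 4.** By Lemma 3,

$$\phi^\top w_h+2\omega\beta'x_h=\ell_h+\mathbb P_hV_{h+1}+\omega y_h\qquad\text{with }y_h\in[\beta'x_h,3\beta'x_h].$$

Therefore

$$Q_h-Q_{\ell,h}^\pi=\rho_h\mathbb P_h\big(V_{h+1}-V_{\ell,h+1}^\pi\big)+\omega\Big[\rho_hy_h+(1-\rho_h)\big(2H-\omega Q_{\ell,h}^\pi\big)\Big],$$

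and $2H-\omega Q_{\ell,h}^\pi\in[H,3H]$. Add $V_h-Q_h$ to both sides, average over $\pi_h$, and unroll. This gives the identity, where $X(\pi)$ is the expected $\chi_h$-weighted sum of the bracket. The bounds on $X(\pi)$ follow from $\beta'\ge\beta$.

The greedy case is immediate, and the claim for line 5 follows from (8). For line 8, (11) and $|Q_h|\le9H$ give $\max_aQ_h^2\le2H^2\kappa^2+216H^3PD_h$. By (8) and Lemma 2(a),

$$-A(\pi^k)\le\eta H\big(H^2P^{-8}+108H^3P^{-9}\big)=\frac L{\sqrt K}\Big(\frac{H^4}{P^4}+\frac{108H^5}{P^5}\Big)\le\frac1{\sqrt K}.\qquad∎$$

**Proof of Lemma 5.** By (7), each $\det\Lambda_h^k$ grows by a factor of at most $(1+K)^d$ after Phase I. So there are at most $2+dH\log_2(1+K)\le3dH\iota$ epochs.

Lemma 9(c) gives $x_h^2\le2\sigma_h^2\|\phi/\sigma_h\|^2_{(\Lambda_h^k)^{-1}}$ in episode $k$. Also $1-\rho_h\le P^2x_h^2$. By Cauchy–Schwarz, Lemma 2(b) and (6), the widths of any $n$ episodes sum to at most

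$$\beta\sqrt{2\cdot5H^2n\cdot6dH\iota}+HP^2\cdot4P^{10}\cdot6dH\iota\le\mathcal W(n).$$

For the last two claims, write

$$W(\pi)=\mathbb E_\pi\Big[\sum_h\chi_{h+1}\beta x_h+H(1-\chi_{H+1})\Big].$$

Since $\beta x_h\le2$ whenever $\chi_{h+1}>0$, this is at most $3H$. Mark the quantities of a later epoch by primes. Then $x_h'\le x_h$ and $\chi_h'\ge\chi_h$, so

$$\chi_{h+1}'\beta x_h'\le\chi_{h+1}\beta x_h+2(\chi_{h+1}'-\chi_{h+1})\le\chi_{h+1}\beta x_h+2(1-\chi_{H+1}).$$

Summing over $h$ gives $W'(\pi)\le3W(\pi)$. ∎

**Proof of Lemma 6.** Lemma 4 gives

$$\underline V\le V_g^{\pi^\circ}-W(\pi^\circ),\qquad V_g^{\pi^-}\le\underline V+3W(\pi^-),\qquad V_g^{\pi^+}\le\overline V\le V_g^{\pi^-}+3W(\pi^-).$$

Write $G=\overline V-\underline V$. It follows that

$$\underline V\le b-\gamma\le\overline V,\qquad W(\pi^\circ)\le G\le6W(\pi^-),\qquad V_g^{\pi^-}-b\le3W(\pi^-).$$

The last inequality and Lemma 5 bound the hard violation.

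If $G\le\gamma/37$, then $b-\overline V\ge\gamma-G\ge36\gamma/37\ge36G$, and the test in line 2 succeeds. Every episode played in line 2 therefore has $W(\pi^-)>\gamma/222$. Lemma 5 then bounds $n_2$.

When the test succeeds, $\widehat\gamma\le\gamma\le\widehat\gamma+G\le\frac{37}{36}\widehat\gamma$ and $W(\pi^\circ)\le\gamma/36$. By Lemma 5, $W(\pi^\circ)\le\gamma/12$ in all later epochs. ∎

**Proof of Lemma 7.** The weights $\chi_h\in[0,1]$ are the same for all updates in an epoch. By (9) and $\widehat\pi\le1$,

$$\sum_t\lambda_tA_t(\pi)\le HL/\eta=P^{-4}\sqrt K.$$

We bound the terms from below using Lemma 4.

- A loss step has $A_t(\pi)\ge\widehat V^k-\kappa V_{f^k}^\pi+W(\pi)$.
- A repair step with radius $\beta$ has $A_t(\pi)\ge b-\epsilon-V_g^\pi-3W(\pi)$.
- A repair step with radius $P$ obeys the same bound after subtracting a further $3PW(\pi)/\beta\le PW(\pi)/2$.

Radius $P$ is used only while $N<(j+J)/P$, and $\alpha\le1/P$. The repair steps with this radius thus have total weight at most $(j+J+1)/P$. Their further contribution is at most

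$$\frac{j+J+1}2W(\pi)\le\frac j2W(\pi)+\frac32(\sqrt K+H).$$

Summing the three kinds of terms proves the lemma. ∎

**Proof of Lemma 8.** *Feasibility.* Since $\gamma\ge1/K$, we have $\epsilon\le\gamma/4$. With Lemma 6, this gives

$$b-\epsilon-V_g^{\pi^\circ}-3W(\pi^\circ)\ge\gamma/2.$$

Apply Lemma 7 to $\pi^\circ$, and use $\widehat V^k-\kappa V_{f^k}^{\pi^\circ}\ge-10H$. At all times,

$$N\le\frac2\gamma(Z+10HK)\le28HK^2<PK^2.$$

The repair loop therefore always exits with a value at most $b-\epsilon$. Lemma 4 then gives $V_g^{\pi^k}\le b$.

*Regret.* Fix an epoch. Let $S=\sum_k(\widehat V^k-\kappa V_{f^k}^{\pi^*})$ over its episodes, and let $W^*=W(\pi^*)$. Lemma 7 holds for all policies simultaneously, so it applies to the random policy $\pi^*$. For $\pi^*$ and $\pi^\circ$ it gives, respectively,

$$S+\frac j2W^*-N(\epsilon+3W^*)\le Z,\qquad S-\kappa Hj+\frac{N\gamma}2\le Z.$$

Multiply the second inequality by $\mu=2(\epsilon+3W^*)/\gamma$ and add it to the first. The terms in $N$ cancel. Since $\kappa\le\gamma/(12H)$, we have $\mu\kappa H\le W^*/2+\epsilon$. Hence $(1+\mu)S\le(1+\mu)Z+j\epsilon$, and so $S\le Z+j\epsilon$.

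Lemma 4 also gives $\kappa V_{f^k}^{\pi^k}\le\widehat V^k+3W(\pi^k)+1/\sqrt K$. Sum over episodes and epochs, and apply Lemma 5. ∎

**Proof of Theorem 1.** We work on $E_g$. Write $\mathcal W(n)=a\sqrt n+a'$, where $a=192\,\iota dH^{3/2}$ and $a'=P^{14}$. By Lemma 6, $\mathcal W(n_2)\le a\sqrt{222\,\mathcal W(n_2)/\gamma}+a'$. Therefore

$$\mathcal W(n_2)\le222a^2/\gamma+2a'.\tag{13}$$

Only Phase I and line 2 can play infeasible policies. Hence

$$\mathrm{HardViolation}(K)\le Hn_1+3\mathcal W(n_2),$$

and Lemma 2 and (13) give the stated bound.

Each episode of line 3 has slack at least $\widehat\gamma$, so its $n_3$ episodes cancel all earlier violation. Moreover,

$$n_1+n_2+n_3=\mathcal O\big((\mathcal W(n_2)+P^{25})/\gamma\big).$$

With (13), this proves the claims about $K_0$.

Since $n_2\le K$, the same display bounds the regret before Phase III by $\mathcal O\big((H/\gamma)(\mathcal W(K)+P^{25})\big)$. Add the bound of Lemma 8, using $1/\kappa\le13H/\gamma+P^4$ and $H/\gamma\ge1$. ∎

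## E The Variant Without Calibration

The variant omits Phase I, so $n_1=0$. It uses $\sigma_h^\tau=1$, $\Lambda_h^k=\Gamma_h^k$, and

$$\beta=P,\qquad \eta=\sqrt{\frac d{HK}},\qquad \kappa=\frac{\widehat\gamma}{12H},\qquad \mathcal W(n)=4PH\sqrt{dn\iota}+12dH^2\iota P^2.$$

The formulas for $\epsilon$ and $\alpha$ are unchanged.

**Proof of Theorem 3.** We may assume $K\ge H$ and $\gamma\ge1/K$, since otherwise the bounds are trivial. Appendix B and the bound on $\Pr[E_1]$ are unchanged, and we work on $E_1$.

By (3), $\|w_h-w^\star\|_{\Lambda_h}\le P$ whenever $V_{h+1}\in\mathcal V$. Lemma 3 thus follows from the range and membership arguments of Step 2, without any smallness claim. Lemma 4 holds with $A(\pi^k)\ge-41\eta H^3$ in line 8, by (8).

Lemma 5 holds with the new $\mathcal W$, using $\sigma_h=1$ and (4) in place of (6). Lemma 6 follows as before. Every repair step now has radius $\beta$, so Lemma 7 holds with $Z=HL/\eta\le HLK$. In particular, $N\le22HLK^2<PK^2$.

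The proof of Lemma 8 then shows that Phase III is feasible and has regret at most

$$\kappa^{-1}\big(3dH^2\iota L/\eta+3\mathcal W(K)+41\eta H^3K+1\big).$$

Phase II has regret $\mathcal O(H\mathcal W(K)/\gamma)$. Its hard violation is at most $3\mathcal W(n_2)$, which is bounded by (13) with $a=4PH\sqrt{d\iota}$ and $a'=12dH^2\iota P^2$. Substituting the parameters gives the theorem. ∎

## F Proof of the Lower Bounds

We adapt the hypercube instance of Zhou et al. (2021) by adding an initial choice.

**Instances.** Let $q=d-5$, $m=\lfloor(H-1)/2\rfloor\ge H/4$ and $\mathcal A=\{\pm1\}^q$. Fix $\Delta>0$ with $q\Delta\le1/(4m)$, and a number $c_{\mathsf z}\in[0,m]$. The unknown parameters are $\nu_2,\dots,\nu_{m+1}\in\{\pm1\}^q$.

The states are $s_1,\mathsf x,\mathsf y,\mathsf z$. From $s_1$, the agent moves to $\mathsf z$ if the first coordinate of its action is $1$, and to $\mathsf x$ otherwise. At steps $h=2,\dots,m+1$, action $a$ moves $\mathsf x$ to $\mathsf y$ with probability

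$$p_h(a)=\frac1{2m}+\Delta\langle\nu_h,a\rangle\in\Big[\frac1{4m},\frac3{4m}\Big].$$

In all other cases the state is unchanged. At steps $m+2,\dots,2m+1$, state $\mathsf y$ has cost $1$, and state $\mathsf z$ has cost $c_{\mathsf z}/m$ and loss $1$. All other costs and losses are zero.

Let $\phi(\mathsf x,a)=(1,a/\sqrt q,0,0,0,0)/\sqrt2$. Use the last four unit vectors as the features of $\mathsf y$, of $\mathsf z$, and of the two choices at $s_1$. The model is linear, with $\|\sum_{s'}|\psi_h(s')|\|_2^2\le6+8q^2\Delta^2\le d$. The cost and loss parameters have norm at most $\sqrt2$.

**Excess cost.** Starting from $\mathsf x$ at step 2, the least expected cost is $v^\star=m(1-(1-p^\star)^m)$, where $p^\star=\frac1{2m}-q\Delta$. It does not depend on $\nu$, and $v^\star\ge m(1-e^{-1/4})\ge m/5$.

Let $\mathrm{gap}(\pi)$ be the expected cost of $\pi$ from that point, minus $v^\star$. Telescope the difference of the two products of survival probabilities. Every partial product lies in $[1/4,1]$, so

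$$\frac{m\Delta}2\sum_{h=2}^{m+1}\sum_{i=1}^q\pi_h(a_i=\nu_{h,i}\mid\mathsf x)\le\mathrm{gap}(\pi)\le2m^2q\Delta.$$

Flipping one sign $\nu_{h,i}$ changes at most one Bernoulli transition per episode, by $2\Delta$. This contributes relative entropy at most $64m\Delta^2$ per episode.

Let $T=1/(128m\Delta^2)$. For $k-1\le T$, Pinsker's inequality bounds by $1/2$ the total variation distance between the two laws of $\pi^k$. For uniformly random $\nu$, it follows that $\mathbb E\,\pi_h^k(a_i=\nu_{h,i}\mid\mathsf x)\ge1/4$. Hence

$$\mathbb E\,\mathrm{gap}(\pi^k)\ge m^2q\Delta/8\qquad\text{for }k\le T+1.\tag{14}$$

**Part (a).** Take $\Delta=16\gamma/(m^2q)$, $c_{\mathsf z}=m$ and $b=v^\star+\gamma$. The condition on $\Delta$ holds because $\gamma\le m/64$, and the margin is $\gamma$.

Entering $\mathsf z$ costs at least as much as entering $\mathsf x$, so $V_g^\pi-b\ge\mathrm{gap}(\pi)-\gamma$. By (14), every episode $k\le T+1$ has expected violation at least $\gamma$. Here $T=m^3q^2/(2^{15}\gamma^2)\le K$. The expected hard violation is thus at least $\gamma T=\Omega(d^2H^3/\gamma)$.

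**Part (b).** Take $\Delta=(128mK)^{-1/2}$, $c_{\mathsf z}=v^\star-\gamma$ and $b=v^\star$. Then $T=K$. The assumption on $K$ gives $2m^2q\Delta\le\gamma$. This implies the condition on $\Delta$, and also $\mathrm{gap}(\pi)\le\gamma$. The margin is $\gamma$, and some feasible policy has zero loss.

Let $r_k$ be the probability that $\pi^k$ enters $\mathsf z$. Then $\mathrm{Regret}(K)=m\sum_kr_k\ge0$, and

$$V_g^{\pi^k}-b=(1-r_k)\,\mathrm{gap}(\pi^k)-r_k\gamma\ge\mathrm{gap}(\pi^k)-2\gamma r_k.$$

Summing over $k$ and using (14),

$$\mathbb E\Big[\mathrm{Violation}(K)+\frac{8\gamma}H\mathrm{Regret}(K)\Big]\ge\frac{Km^2q\Delta}8=\Omega\big(d\sqrt{H^3K}\big).$$

In each part, some fixed $\nu$ attains at least the average. This proves Theorem 2. ∎

## G Auxiliary Lemmas

In this section, $z_1,\dots,z_K\in\mathbb R^d$ is a predictable sequence and $\xi_\tau$ is a martingale difference sequence. For a fixed $\Lambda_0\succ0$, let $\Lambda_k=\Lambda_0+\sum_{\tau\le k}z_\tau z_\tau^\top$ and $S_k=\sum_{\tau\le k}z_\tau\xi_\tau$. We assume $\|z_\tau\|_{\Lambda_0^{-1}}\le1$, so that $\det\Lambda_k\le(1+K)^d\det\Lambda_0$.

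**Lemma 9** (Theorem 1 and Lemmas 11 and 12 of Abbasi-Yadkori et al., 2011).

*(a) If each $\xi_\tau$ is conditionally $R$-sub-Gaussian, then with probability at least $1-\delta'$, for all $k\le K$,*

$$\|S_k\|_{\Lambda_k^{-1}}^2\le R^2\big(d\log(1+K)+2\log(1/\delta')\big).$$

*(b) $\sum_{k\le K}\|z_k\|^2_{\Lambda_{k-1}^{-1}}\le2d\log(1+K)$.*

*(c) If $\Lambda'\succeq\Lambda\succ0$, then $\|z\|^2_{\Lambda^{-1}}\le\frac{\det\Lambda'}{\det\Lambda}\|z\|^2_{(\Lambda')^{-1}}$ for all $z$.*

**Lemma 10.** *Let $v,B'>0$. Suppose that each $\xi_\tau$ has conditional variance at most $v^2$, and that $|\xi_\tau|\,\|z_\tau\|_{\Lambda_0^{-1}}\le v/\sqrt{B'}$. With probability at least $1-(7K)^de^{-B'}$, we have $\|S_k\|_{\Lambda_k^{-1}}\le7v\sqrt{B'}$ for all $k\le K$.*

*Proof.* By a change of variables, assume $\Lambda_0=I$. Take a $1/(2\sqrt{K+1})$-net of the unit ball with at most $(7K)^d$ points, and let $t=\sqrt{B'}/v$.

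For $y$ in the net, $|t\,y^\top z_\tau\xi_\tau|\le1$. Since $e^r\le1+r+r^2$ for $|r|\le1$, the process $\exp\big(t\,y^\top S_k-B'\sum_{\tau\le k}(y^\top z_\tau)^2\big)$ is a supermartingale. By Ville's inequality and a union bound, with the stated probability,

$$t\,y^\top S_k\le B'\big(\|y\|_{\Lambda_k}^2+1\big)\qquad\text{for all }k\text{ and all }y\text{ in the net}.$$

If $S_k\neq0$, the vector $y^*=\Lambda_k^{-1}S_k/\|S_k\|_{\Lambda_k^{-1}}$ lies in the unit ball. Since $\Lambda_k\preceq(K+1)I$, some net point has $\|y-y^*\|_{\Lambda_k}\le1/2$. For this point, $y^\top S_k\ge\|S_k\|_{\Lambda_k^{-1}}/2$ and $\|y\|_{\Lambda_k}\le3/2$. Hence $\|S_k\|_{\Lambda_k^{-1}}\le6.5\,v\sqrt{B'}$. ∎

**Lemma 11.** *Consider $H$ sequences $(z_{h,k})_k$ as above, one for each step of an episode, and let $X_k=\sum_h\|z_{h,k}\|^2_{\Lambda_{h,k-1}^{-1}}$. Let $\mathcal F_{k-1}$ be the history before episode $k$. With probability at least $1-\delta/5$,*

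$$\sum_{k\le K}\mathbb E[X_k\mid\mathcal F_{k-1}]\le6dH\iota.$$

*Proof.* We have $X_k/H\in[0,1]$, and $e^{-r}\le1-r/2$ on $[0,1]$. Therefore $\exp\big(\sum_{\tau\le k}(\frac12\mathbb E[X_\tau\mid\mathcal F_{\tau-1}]-X_\tau)/H\big)$ is a supermartingale. By Markov's inequality and Lemma 9(b), with probability at least $1-\delta/5$,

$$\sum_k\mathbb E[X_k\mid\mathcal F_{k-1}]\le4dH\log(1+K)+2H\log(5/\delta)\le6dH\iota.\qquad∎$$
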